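\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bPhi}{\bar{\Phi}}
\newcommand{\GBH}{\mathrm{GBH}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{Conservative weighted FDR procedures for nonnegative normal means under equicorrelation, and their minimax price}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For one-sided multiple testing of the nonnegative means of $m$ equicorrelated normal random variables, we recalibrate the p-values so that the weighted, grouped procedure GBH1 controls the false discovery rate (FDR) at the nominal level for every $m$, every grouping and every unknown correlation in $[0,1)$. If the proportion of true nulls is at least $\pi$ and $\log(1/\pi)=o(\sqrt{\log m})$, then with high probability the procedure keeps all rejections of an oracle that knows the correlation and the common factor, up to a vanishing relative change of the level and the tuning parameter. For one group, this condition on $\pi$ is necessary, and the least possible relative loss of level has order $(\log m)^{-1-1/(2r)}$ when $\pi$ is fixed strictly between the extreme weights of the $r$-point and $(r+1)$-point Gauss--Hermite rules. For a fixed tuning parameter and small nominal levels, no conservative procedure that is monotone in the data can keep the oracle's rejections in this way.

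\medskip
\noindent\textit{Keywords}: Exchangeability; false discovery rate; adaptive p-value weighting; empirical null; minimax rate
\end{abstract}

\section{Introduction}\label{secIntro}

The false discovery rate (FDR) is usually controlled by the ``BH'' procedure of \citet{BH95}, which is conservative under positive regression dependence \citep{BY01}. Power can be gained by first weighting the p-values with estimates of the proportion of true nulls, overall or within groups of hypotheses; see \citet{STS04}, \citet{BKY06}, \citet{BR09} and \citet{NS18}. The non-asymptotic guarantees for such procedures mostly require independence. \citet{GS20} describe their extension to dependent data as an open problem and treat independent blocks. The usual test case for dependence is one-sided testing with equicorrelated normal statistics. There a positive value of the common factor looks like an abundance of signals, and Storey's procedure can exceed its level by a large factor \citep{BR09}. For this model and correlations below $0.34$, \citet{ZC19} state an FDR bound for the grouped procedure ``GBH1'' that is uniform in the groups and the means and is more than twice the nominal level. (We do not use that bound. The identity in their Lemma~1, on which it rests, fails for $b=0$ and large $x$ in their notation.)

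The question behind that work is whether a weighted, grouped procedure can be conservative in this model, uniformly and non-asymptotically, without giving up its power. We show that it can, and we find the cost. Theorem~\ref{thm1} uses the smallest observations to produce p-values that, outside an event of negligible probability, are conditionally independent and valid. With them GBH1 is conservative for all correlations in $[0,1)$, all groupings and all nonnegative means. When the number $m$ of hypotheses is large and true nulls are not too rare, it also nearly reproduces the rejections of an oracle that removes the common factor exactly. Theorem~\ref{thm2} determines, for one group, the smallest loss of level relative to this oracle that any conservative procedure can achieve. The loss has order $(\log m)^{-3/2}$ when the guaranteed proportion of true nulls is fixed above $1/2$, and its exponent changes at $1/2$, $1/6$ and the further extreme Gauss--Hermite weights. Theorem~\ref{thm3} shows that at small levels one has to give up monotonicity in the data, which BH, Storey's procedure and GBH1 all have.

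The closest earlier work is \citet{CDRV21}, which builds on the empirical null of \citet{Efron04}. For more general one-sided alternatives than ours and at least $10\%$ true nulls, they show that BH with an estimated null location and scale has FDR excess $O(m^{-1/16}\log m)$ and power asymptotically close to that of the oracle BH procedure, and they apply this to equicorrelation. They also find the minimax rate for estimating the smallest of $m$ normal means when the variance is known. We borrow three ideas from them: calibrating on the small observations and testing on the large ones, Chebyshev polynomials of exponentials as test functions, and moment matching. Maximizing a p-value over a confidence set is due to \citet{BB94}. Our confidence set and our way of comparing with an oracle are modeled on \citet{RV22}, who show that for arbitrary alternatives the boundary for matching the oracle lies at $m/\log m$ false nulls. \citet{KG24} give rates for estimating the null under two-sided normal shifts. When the dependence is known, \citet{FL22} obtain non-asymptotic FDR control, and \citet{GC26} obtain asymptotic Bayes optimality for sparse signals in one-factor models. None of these works gives non-asymptotic control at the nominal level for adaptive weights with unknown correlation, or the rates in Theorem~\ref{thm2}.

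Section~\ref{secModel} contains the model, the procedures and the three theorems, which are proved in Sections~\ref{secP1}, \ref{secP2} and~\ref{secP3} respectively.

\section{Model and main results}\label{secModel}

Let $m\ge2$, let $X_0,X_1,\dots,X_m$ be independent standard normal, and suppose that we observe
\[
Y_i=\mu_i+\sqrt{1-\rho}\,X_i+\sqrt{\rho}\,X_0,\qquad i=1,\dots,m,
\]
where $\rho\in[0,1)$ and $\mu_i\ge0$ are unknown. We test $H_i:\mu_i=0$ against $\mu_i>0$. Put $I_0=\{i:\mu_i=0\}$, $\pi_0=|I_0|/m$ and $L=\log m$. A procedure with rejection set $\cR$ has FDR $E[\,|\cR\cap I_0|/\max(|\cR|,1)\,]$. We call it \emph{conservative} if its FDR is at most the nominal level $\alpha\in(0,1)$ for all such $\rho$ and $\mu_i$. We write $\phi$ and $\Phi$ for the standard normal density and CDF, and $\bPhi=1-\Phi$.

We use GBH1 in the form studied by \citet{ZC19}. Given p-values $\mathbf p=(p_1,\dots,p_m)$, a partition of $\{1,\dots,m\}$ into groups $G_1,\dots,G_g$ and $\lambda\in(0,1)$, it multiplies the p-values in $G_j$ by
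\[
w_j=\frac{g\,\bigl(1+\#\{i\in G_j:p_i>\lambda\}\bigr)}{m(1-\lambda)}
\]
and applies BH at level $\alpha$. That is, it rejects the largest set $\cR$ whose weighted p-values are all at most $\alpha|\cR|/m$. Denote this set by $\GBH(\mathbf p;\lambda,\alpha)$. For $g=1$ this is Storey's procedure. The \emph{oracle} knows $\rho$ and $X_0$ and applies GBH1 to the independent p-values
\[
p_i^*=\bPhi\Bigl(\frac{Y_i-\sqrt\rho X_0}{\sqrt{1-\rho}}\Bigr)=\bPhi(\nu_i+X_i),\qquad \nu_i=\frac{\mu_i}{\sqrt{1-\rho}}.
\]
These are the usual p-values if $\rho=0$, and they carry stronger signals if $\rho>0$. Our procedures know neither $\rho$ nor $X_0$:

\begin{itemize}
\item \textbf{Set aside the smallest observations}: let $y_*$ be the $\lceil m^{9/10}\rceil$-th smallest $Y_i$, let $\hat F$ be the empirical CDF of $Y_1,\dots,Y_m$, and put $d_m=1/m+\sqrt{\log(2m^2/\alpha)/(2m)}$.

\item \textbf{Collect the models that fit them}: a \emph{candidate} is a triple $\gamma=(t,s,Q)$, where $t\in\mathbb R$, $s>0$ and $Q$ is a probability measure on $[0,\infty)$. Set
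\[
F_\gamma(y)=\int\Phi\Bigl(\frac{y-t}{s}-u\Bigr)Q(du),\qquad
\cC=\Bigl\{\gamma:\ \sup_{y\le y_*}|\hat F(y)-F_\gamma(y)|<d_m\Bigr\}.
\]

\item \textbf{Calibrate the p-values}: set
\[
S_\gamma(y)=\min\Bigl\{1,\frac{\bPhi((y-t)/s)}{\bPhi((y_*-t)/s)}\Bigr\},\qquad
\hat p_i=\sup_{\gamma\in\cC}S_\gamma(Y_i),\qquad
\hat q_i=\sup_{\gamma\in\cC}Q(\{0\})S_\gamma(Y_i).
\]

\item \textbf{Reject hypotheses}: with $\alpha_m=(1-1/m)\alpha$, the procedure ``cGBH1'' rejects $\GBH(\hat{\mathbf p};\lambda,\alpha_m)$, and the procedure ``cBH'' applies BH at level $\alpha_m$ to $\hat q_1,\dots,\hat q_m$.
\end{itemize}

For data without ties, $\cC$ is non-empty (take $s$ small and center the mixture components at the data), and $\hat p_i,\hat q_i$ are lower semicontinuous in the data, hence measurable. Our first result gives the validity of both procedures and the power of cGBH1.

\begin{theorem}\label{thm1}
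\textup{(a)} For every $m\ge2$, all $\alpha,\lambda\in(0,1)$, every partition, every $\rho\in[0,1)$ and all $\mu_i\ge0$, the FDRs of cGBH1 and cBH are at most $\alpha$. This also holds conditionally on $X_0$.

\textup{(b)} There are absolute constants $C_0,M_0$ with the following property. Let $m\ge M_0$, $\alpha\ge1/m$, $\lambda\in[1/m,1/2]$ and $\pi_0\ge e^{-\ell}$ for some $\ell\in[1,\sqrt L]$, and put $\epsilon=C_0\ell^2/L$. Then, with probability at least $1-\alpha/m$,
\begin{equation}\label{pbound}
p_i^*\le\hat p_i\le\max\{e^{\epsilon}p_i^*,\,m^{-4}\}\quad\text{for all } i,
\end{equation}
and for every partition
\begin{equation}\label{sandwich}
\GBH(\mathbf p^*;e^{-\epsilon}\lambda,e^{-3\epsilon}\alpha)\ \subseteq\ \GBH(\hat{\mathbf p};\lambda,\alpha_m)\ \subseteq\ \GBH(\mathbf p^*;\lambda,\alpha).
\end{equation}
\end{theorem}

Neither part assumes sparsity or a minimal signal strength, and the procedures do not use $\ell$. The proof of (a) works with GBH1 replaced by any procedure that controls the FDR for independent p-values that are super-uniform under the null. The procedures are also unchanged when the same increasing affine map is applied to all $Y_i$. So the FDR bound persists for an unknown common variance and for any distribution of the factor $X_0$.

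To ask how close to the oracle any procedure can come, take $g=1$ and fix $\alpha\in(0,1)$ and $\lambda\in(0,1/2]$. For $\pi\in(0,1)$, define the \emph{price} $\cE_m(\pi)$ as the infimum of those $\varepsilon\in(0,1]$ for which some conservative procedure $\cR$ satisfies
\begin{equation}\label{price}
\Pr\bigl(|\cR|\ge|\GBH(\mathbf p^*;\lambda,e^{-\varepsilon}\alpha)|\bigr)\ge1-\varepsilon
\quad\text{whenever }\rho\in[0,1)\text{ and }\pi_0\ge\pi.
\end{equation}
The $r$-point Gauss--Hermite rule is the law on $r$ points that shares its first $2r-1$ moments with $N(0,1)$. Let $\pi^{(r)}$ be the mass of its smallest point, so that
\[
\pi^{(1)}=1,\qquad \pi^{(2)}=\tfrac12,\qquad \pi^{(3)}=\tfrac16,\qquad \pi^{(4)}=\tfrac{3-\sqrt6}{12},\quad\dots
\]

\begin{theorem}\label{thm2}
Let $g=1$, fix $\alpha\in(0,1)$ and $\lambda\in(0,1/2]$, and let $m\to\infty$.

\textup{(a)} If $\pi$ is fixed and $\pi^{(r+1)}<\pi<\pi^{(r)}$ for some $r\ge1$, then $\cE_m(\pi)\asymp L^{-1-1/(2r)}$.

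\textup{(b)} Uniformly in $2\log L\le\ell\le\sqrt L$, we have $\cE_m(e^{-\ell})\asymp\ell^2/L$.

\noindent The procedure cBH attains both rates. Consequently, $\cE_m(\pi_m)\to0$ if and only if $\log(1/\pi_m)=o(\sqrt{\log m})$.
\end{theorem}

The lower bound in (b) uses only $\rho=1/2$ and is uniform in $\lambda\in(0,1/2]$. So in that range the order of $\epsilon$ in \eqref{sandwich} cannot be improved, even by a procedure that is told $\rho$. For fixed $\pi$, the price is of smaller order than the $1/L$ of Theorem~\ref{thm1}. The reason is that a candidate can move the null distribution to the right only by declaring some hypotheses false, and $\hat q_i$ sets one effect against the other. The theorem does not give the exact order at the points $\pi^{(r)}$, or when $\pi\to0$ more slowly than $L^{-2}$.

Our procedures may reject less when the smallest observations are increased. Call a procedure \emph{monotone} if $\mathbf y\le\mathbf y'$ coordinatewise implies $\cR(\mathbf y)\subseteq\cR(\mathbf y')$. Write $\delta_x$ for the point mass at $x$.

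\begin{theorem}\label{thm3}
Fix $\rho_1,\pi_1\in(0,1)$, a number $c_0>1/(1-\pi_1)$ and a law $Q$ with bounded support in $[0,\infty)$. Let $P_m$ be the law of the data when $\rho=0$ and the $\mu_i$ are i.i.d.\ from $(1-\pi_1)Q+\pi_1\delta_m$. There is $\alpha_0>0$ such that, for each $\alpha<\alpha_0$, no sequence of monotone procedures has both of these properties:
\begin{itemize}
\item[\textup{(i)}] the FDR is at most $\alpha$ for $\rho=\rho_1$ and all $\mu_i\ge0$;
\item[\textup{(ii)}] with $P_m$-probability tending to $1$, it keeps every rejection of BH at level $c_0\alpha$ applied to the p-values $\bPhi(Y_i)$.
\end{itemize}
\end{theorem}

If $0<Q(\{0\})<1$ and $\lambda\le1/2$ is fixed, Storey's weight converges under $P_m$ to a limit below $1-\pi_1$. By Theorem~\ref{thm1}, cGBH1 with one group then has both properties for some $c_0>1/(1-\pi_1)$. In this example, therefore, a conservative monotone procedure can gain from the overwhelming signals but, as $\alpha\to0$, not from the moderate ones.

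All our guarantees use the constraint $\mu_i\ge0$, and none is claimed for the composite nulls $\mu_i\le0$. The constants in the power statements are large and have not been optimized. We have not studied the computation of the suprema or the power at moderate $m$.

\section{Proof of Theorem~\ref{thm1}}\label{secP1}

We give the main argument first. The two lemmas that it needs are proved in Sections~\ref{secEdge} and~\ref{secTail}. Condition on $X_0$ throughout. By affine invariance we may replace $Y_i$ by $\nu_i+X_i$, so that $p_i^*=\bPhi(Y_i)$. Then $F=E\hat F$ equals $F_{\gamma_0}$ for the candidate $\gamma_0=(0,1,m^{-1}\sum_i\delta_{\nu_i})$. Let
\[
\Omega=\Bigl\{\sup_y|\hat F(y)-F(y)|<d_m\Bigr\}\subseteq\Omega_0=\{\gamma_0\in\cC\}.
\]
The supremum exceeds the maximum over the points $F^{-1}(k/m)$, $1\le k<m$, by at most $1/m$. So Hoeffding's inequality and a union bound give $\Pr(\Omega^c)\le\alpha/m$.

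\emph{Part (a).} Let $J=\{i:Y_i\le y_*\}$, and let $\mathcal F$ be generated by $J$ and $(Y_i)_{i\in J}$. It determines $y_*$, $\cC$ and $\Omega_0$. For a given $J$, the joint density of the data factorizes with the sole constraint that $Y_i>\max_{k\in J}Y_k$ for $i\notin J$. Hence, given $\mathcal F$, the $Y_i$ with $i\notin J$ are independent, and each has its own law truncated to $(y_*,\infty)$. For $i\in I_0$, the variable $S_{\gamma_0}(Y_i)$ is then uniform if $i\notin J$ and equals $1$ if $i\in J$. On $\Omega_0$ we have $\hat p_i\ge S_{\gamma_0}(Y_i)$ and $\hat q_i\ge\pi_0S_{\gamma_0}(Y_i)$. So, given $\mathcal F$ and on $\Omega_0$, the pairs $(\hat p_i,\hat q_i)$ are independent, and $\hat p_i$ and $\hat q_i/\pi_0$ are super-uniform for $i\in I_0$.

We now use the standard argument for independent p-values, conditionally on $\mathcal F$ and on $\Omega_0$. By Lemma~3.2 of \citet{BR08}, if $U$ is super-uniform, $R(\cdot)\ge0$ is non-increasing and $c>0$, then $E[\mathbf 1\{U\le cR(U)\}/R(U)]\le c$, with $0/0=0$. For both procedures, the number of rejections is non-increasing in each input. So the conditional FDR of cBH is at most $\sum_{i\in I_0}\alpha_m/(m\pi_0)\le\alpha_m$. For cGBH1 and $i\in G_j\cap I_0$, let $N_i$ count the $k\in G_j\setminus\{i\}$ with $\hat p_k>\lambda$. Then $w_j\ge g(1+N_i)/(m(1-\lambda))$, and $N_i$ stochastically dominates a binomial variable with parameters $|G_j\cap I_0|-1$ and $1-\lambda$. Thus $E[1/(1+N_i)\mid\mathcal F]\le1/((1-\lambda)|G_j\cap I_0|)$, and the conditional FDR is at most
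\[
\sum_{j=1}^g\ \sum_{i\in G_j\cap I_0}\frac{\alpha_m(1-\lambda)}{g}\,E\Bigl[\frac1{1+N_i}\Bigm|\mathcal F\Bigr]\le\alpha_m .
\]
Adding $\Pr(\Omega_0^c)\le\alpha/m$ proves (a).

\emph{Part (b).} From now on $m$ is large, and $C,c$ denote positive constants that may change from line to line. In this section they are absolute. We work on $\Omega$ and put $a=\sqrt L/2$ and $b=\sqrt L/10$. We have $e^{-\ell}\Phi\le F\le\Phi$, $d_m\le2\sqrt{L/m}$ and $\Phi(-x\sqrt L)=m^{-x^2/2+o(1)}$ for fixed $x>0$. Therefore
\begin{equation}\label{ystar}
-a<y_*\le-0.4\sqrt L,
\end{equation}
and every $\gamma\in\cC$ satisfies
\begin{equation}\label{close}
|F_\gamma-F|\le2d_m\ \text{ on }(-\infty,y_*],\qquad
\tfrac12e^{-\ell}\Phi\le F_\gamma\le2\Phi\ \text{ on }[-a-b,y_*].
\end{equation}
Since $1/L\le\ell^2/L\le1$, Lemmas~\ref{lemEdge} and~\ref{lemTail} show that, for a large enough $C_0$,
\begin{equation}\label{Sbound}
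S_\gamma(y)\le e^{\epsilon}\bPhi(y)\qquad\text{for all }\gamma\in\cC\text{ and }y\le3\sqrt L.
\end{equation}
For larger $y$ we get $S_\gamma(y)\le e^{\epsilon}\bPhi(3\sqrt L)\le m^{-4}$. Also $\hat p_i\ge S_{\gamma_0}(Y_i)\ge p_i^*$. This proves \eqref{pbound} and the second inclusion in \eqref{sandwich}.

For the first inclusion, note that $p_i^*\le e^{-\epsilon}\lambda$ implies $\hat p_i\le\lambda$, and that $(1-e^{-\epsilon}\lambda)/(1-\lambda)\le e^\epsilon$. So the weights of cGBH1 are at most $e^\epsilon$ times those of the oracle with tuning parameter $e^{-\epsilon}\lambda$. They are also at most $4m$. Hence each weighted p-value of cGBH1 is at most $e^{2\epsilon}$ times that of the oracle, or is at most $4m^{-3}\le\alpha_m/m$. Since $e^{-\epsilon}\alpha\le\alpha_m$, the inclusion follows. \qed

\subsection{Bounding the left edge of a mixture}\label{secEdge}

Let $N$ always denote a standard normal variable independent of the other variables present, and write $x_\pm=\max(\pm x,0)$. Call a real triple $(\beta,\kappa,\eta)$ \emph{$\pi$-admissible} if there are random variables $U\ge0$ and $U'\ge\beta$ with $\Pr(U=0)\ge\pi$ and $\Pr(U'>\beta)=\eta$, such that $V=U+\sqrt{\kappa_-}\,N$ and $V'=U'+\sqrt{\kappa_+}\,N$ satisfy
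\begin{equation}\label{laplace}
\sup_{0\le x\le1}\bigl|Ee^{-xV}-Ee^{-xV'}\bigr|\le e^{-L/30}.
\end{equation}
In the application, $U$ describes the true means and $U'$ those of a candidate, while $\beta$ and $\kappa$ measure the candidate's excess location and variance.

Let $T_q$ be the Chebyshev polynomial of degree $q$. For positive integers $q$ and $D$ put
\[
\tau(v)=T_q\bigl(2e^{-v/(Dq)}-1\bigr).
\]
Then $\tau(0)=1$, $|\tau|\le1$ on $[0,\infty)$, and $\tau$ decreases on $(-\infty,0]$. For $w\ge0$ we have $T_q(2e^w-1)=\cosh(2q\operatorname{arccosh}e^{w/2})$ and $\sqrt w\le\operatorname{arccosh}e^{w/2}\le\sqrt w+w/2$. Hence
\begin{equation}\label{cosh}
\cosh\bigl(2\sqrt{qv/D}\bigr)\le\tau(-v)\le\cosh\bigl(2\sqrt{qv/D}+v/D\bigr),\qquad v\ge0.
\end{equation}
The coefficients of $T_q(2z-1)$ alternate in sign, so their absolute values sum to $T_q(3)\le6^q$. Thus \eqref{laplace} gives, for $v_0\ge0$ and $j=1,\dots,D$,
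\begin{equation}\label{test}
\bigl|E\tau^j(V-v_0)-E\tau^j(V'-v_0)\bigr|\le6^{Dq}e^{v_0-L/30}.
\end{equation}

\begin{lemma}\label{lemEdge}
If $L$ is large, $1\le\ell\le\sqrt L$ and $(\beta,\kappa,\eta)$ is $e^{-\ell}$-admissible, then $\beta_++\sqrt{\kappa_+}\le C\ell^2/L$.
\end{lemma}

\begin{proof}
Take $D=4$, $q=\lfloor L/300\rfloor$ and $v_0=9\ell^2/q\le C$. The right side of \eqref{test} is at most $Ce^{-L/110}\le1$. Since $\Pr(V\le0)\ge e^{-\ell}/2$, \eqref{cosh} gives $E\tau^2(V-v_0)\ge e^{5\ell}/8\ge18$. Hence $E\tau^2(V'-v_0)\ge17$.

Case (1): $\kappa\le0$. Then $V'\ge\beta$, so the last inequality forces $\beta<v_0$.

Case (2): $\kappa>0$. Then $V\ge0$, and \eqref{cosh} and \eqref{test} give $E\tau^4(V'-v_0)\le e^{12\ell+v_0}+1$. As $E[\tau^2(V'-v_0);V'<v_0]\ge16$, the Cauchy--Schwarz inequality yields $\Pr(V'<v_0)\ge e^{-C_1\ell}$ for a constant $C_1\ge1$. Put $z=\sqrt{2C_1\ell}\ge1$, so that $\Phi(-z)\le e^{-C_1\ell}/2$. Then $\Pr(U'\le v_0+z\sqrt\kappa)\ge e^{-C_1\ell}/2$. This implies
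\[
\beta\le v_0+z\sqrt\kappa
\qquad\text{and}\qquad
\Pr(V'\le v_0-z\sqrt\kappa)\ge\tfrac12e^{-C_1\ell}\Phi(-2z)\ge e^{-C\ell}.
\]
On the other hand, \eqref{test} without a shift gives $E\tau^2(V')\le2$, so $\Pr(V'\le-v)\le8e^{-2\sqrt{qv}}$ for $v\ge0$. Comparing the two tail bounds gives $z\sqrt\kappa\le v_0+C\ell^2/q$, and the lemma follows.
\end{proof}

For $\kappa=0$ this is essentially the mechanism behind the estimator of \citet{CDRV21}.

\subsection{Bounding the null tail of a candidate}\label{secTail}

Let $f$ and $f_\gamma$ be the densities of $F$ and $F_\gamma$. The ratio $f(y)/\phi(y)=m^{-1}\sum_ie^{y\nu_i-\nu_i^2/2}$ is non-decreasing in $y$. We set $A=f(-a)/\phi(-a)\in[\pi_0,1]$.

\begin{lemma}\label{lemTail}
Under the assumptions of Theorem~\ref{thm1}(b), the following hold on $\Omega$ for each $\gamma=(t,s,Q)\in\cC$.

\textup{(i)} If $s<1-L^{-1/4}$, then $S_\gamma(y)\le(1+m^{-c})\bPhi(y)$ for all $y$.

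\textup{(ii)} If $s\ge1-L^{-1/4}$, there is a $\pi_0$-admissible triple $(\beta,\kappa,\eta)$ such that, for all $y\le3\sqrt L$,
\begin{align}
S_\gamma(y)&\le\exp\{C(\beta_++\kappa_+)+m^{-c}\}\,\bPhi(y),\label{tail1}\\
Q(\{0\})\,\bPhi\Bigl(\frac{y_*-t}{s}\Bigr)S_\gamma(y)&\le A\exp\{C(\beta_++\kappa_+)-\eta+m^{-c}\}\,\bPhi(y).\label{tail2}
\end{align}
\end{lemma}

\begin{proof}
(i) By \eqref{close}, $\Phi((y_*-t)/s)\ge F_\gamma(y_*)\ge e^{-\ell}\Phi(y_*)/2$. Since $(\log\Phi)'(z)\ge|z|$ for $z<0$, this and \eqref{ystar} give $(y_*-t)/s\ge y_*-5$. By log-concavity, $\bPhi(z+u)/\bPhi(z)$ is non-increasing in $z$ for $u\ge0$. So for $y\ge y_*/2$,
\[
S_\gamma(y)\le\frac{\bPhi\bigl(y_*-5+(y-y_*)/s\bigr)}{\bPhi(y_*-5)}\le\frac{\bPhi(y)}{\bPhi(y_*)},
\]
because $(y-y_*)(1/s-1)\ge0.2L^{1/4}\ge5$. For $y<y_*/2$ we have $S_\gamma(y)\le1\le\bPhi(y)/\bPhi(y_*/2)$. By \eqref{ystar}, both denominators are at least $1-m^{-c}$.

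(ii) Since $s\ge1/2$, we have $|(F-F_\gamma)''|\le2$. Taylor's formula with a backward step $2\sqrt{d_m}$ and \eqref{close} give $|f-f_\gamma|\le4\sqrt{d_m}$ on $(-\infty,-a]$. As $\phi(a+b)=m^{-0.18}/\sqrt{2\pi}$,
\begin{equation}\label{ratio}
|f-f_\gamma|/\phi\le m^{-1/15}\quad\text{on }[-a-b,-a].
\end{equation}
Put $A'=f_\gamma(-a)/\phi(-a)$, $\kappa=b^2(1-s^{-2})$ and $\beta=b\{(a+t)s^{-2}-a\}$. As a function of $x$, the ratio of the $N(t+su,s^2)$ density to $\phi$ at $y=-a-bx$ is proportional to $\exp\{\kappa x^2/2-(\beta+bu/s)x\}$. Mixing over $u$, we obtain for $y=-a-bx$
\[
\frac{f(y)}{\phi(y)}=A\,Ee^{-xU},\qquad \frac{f_\gamma(y)}{\phi(y)}=A'e^{\kappa x^2/2}\,Ee^{-xU'},
\]
with random variables $U\ge0$ and $U'\ge\beta$ such that $\Pr(U=0)=\pi_0/A\ge\pi_0$. Let $\eta=\Pr(U'>\beta)$. By \eqref{ratio}, $|A-A'|\le m^{-1/15}$, so $|A'/A-1|\le m^{-c}$. Moreover $\kappa_-\le CL^{3/4}$. By \eqref{ratio} again, the left side of \eqref{laplace} is at most $2e^{\kappa_-/2}m^{-1/15}/A'\le m^{-1/30}$. So the triple is $\pi_0$-admissible, and $\beta_+,\kappa_+\le C$ by Lemma~\ref{lemEdge}.

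Let $\chi(y)=\beta(y+a)/b+\kappa(y+a)^2/(2b^2)$, and define $\bar\chi$ in the same way with $\beta_+,\kappa_+$ in place of $\beta,\kappa$. The $N(t,s^2)$ density is proportional to $\phi e^\chi$, and its product with $Q(\{0\})$ equals $A'(1-\eta)\phi e^\chi$. On $[-a,\infty)$, $\bar\chi$ is nonnegative and $\bar\chi-\chi$ is nonnegative and non-decreasing. So for $y\ge y_*$, by likelihood ratio ordering in the first inequality,
\[
S_\gamma(y)\le\frac{\int_y^\infty\phi e^{\bar\chi}}{\int_{y_*}^\infty\phi e^{\bar\chi}}\le\frac{\int_y^\infty\phi e^{\bar\chi}}{\bPhi(y_*)},
\qquad
Q(\{0\})\bPhi\Bigl(\frac{y-t}{s}\Bigr)\le A'e^{-\eta}\int_y^\infty\phi e^{\bar\chi}.
\]
On $[-a,4\sqrt L]$ we have $\bar\chi\le C(\beta_++\kappa_+)$. Beyond $4\sqrt L$ we have $\bar\chi(y)\le Cy^2/L$, so that part of the integral is at most $m^{-7}\le m^{-2}\bPhi(3\sqrt L)$. This proves \eqref{tail1} and \eqref{tail2} for $y_*\le y\le3\sqrt L$. They extend to $y<y_*$ because $S_\gamma(y)=S_\gamma(y_*)$ there.
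\end{proof}

\section{Proof of Theorem~\ref{thm2}}\label{secP2}

We again give the main argument first, with two lemmas deferred to Sections~\ref{secMass} and~\ref{secLower}. Constants may now depend on $\alpha$ and, in part (a), on $\pi$. In part (a) we put $\ell=\max\{1,\log(1/\pi)\}$, and in part (b) we put $\pi=e^{-\ell}$. The last assertion of the theorem follows from (b), because $\cE_m(\pi)$ is non-increasing in $\pi$.

\emph{Upper bounds.} Keep the notation of Section~\ref{secP1}, let $\pi_0\ge\pi$, and let $\epsilon'$ be a large multiple of the asserted rate. We claim that on $\Omega$
\begin{equation}\label{qbound}
Q(\{0\})S_\gamma(y)\le Ae^{\epsilon'}\bPhi(y)\qquad\text{for all }\gamma\in\cC\text{ and }y\le3\sqrt L.
\end{equation}
If $Q(\{0\})\le e^{-\epsilon-\ell}$, this follows from \eqref{Sbound} and $A\ge e^{-\ell}$. Otherwise, combine \eqref{close} with
\[
Q(\{0\})\Phi((y-t)/s)\le F_\gamma(y)\le\Phi((y-t)/s)
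\]
to get $|\log\Phi((y-t)/s)-\log\Phi(y)|\le C\sqrt L$ for $y\in[-a-b,y_*]$. The slope of $\log\Phi$ is at least $0.3\sqrt L$ to the left of $-0.3\sqrt L$, so $|(y-t)/s-y|\le C$ for these $y$. It follows that $|1/s-1|\le C/\sqrt L$ and $\bPhi((y_*-t)/s)\ge1-m^{-c}$. Thus \eqref{tail2} applies, and it remains to bound $C(\beta_++\kappa_+)-\eta$.

In part (b), Lemma~\ref{lemEdge} bounds it by $C\ell^2/L$. In part (a), Lemma~\ref{lemEdge} gives $\kappa_+\le CL^{-2}$, and we may assume $\beta\ge L^{-2}$. Then Lemma~\ref{lemMass} gives
\[
C\beta-\eta\le C\beta-c(L\beta)^{2r+1}.
\]
The right side is positive only if $\beta=O(L^{-1-1/(2r)})$. This proves \eqref{qbound}, and with \eqref{pbound} we get $\hat q_i\le\max\{Ae^{\epsilon'}p_i^*,m^{-4}\}$ for all $i$.

Since $f/\phi$ is non-decreasing, $F(\Phi^{-1}(1-\lambda))\ge A\{1-\lambda-\Phi(-a)\}$. So on $\Omega$ the oracle's weight is at least $A(1-m^{-c})$. Hence cBH contains $\GBH(\mathbf p^*;\lambda,e^{-2\epsilon'}\alpha)$ with probability at least $1-\alpha/m$, and $\cE_m(\pi)\le2\epsilon'$.

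\emph{Lower bounds.} We apply Lemma~\ref{lemLower}, in which $B=\sqrt L$ and $n=\lceil30L\rceil$. Write $\|p\|=\max_{[0,B]}|p|$ for a polynomial $p$ of degree at most $n$.

For (b), take $v=0$ and $\Delta=\ell^2/(20000L^{3/2})$. Let $\xi=0$ with probability $2e^{-\ell}$, and $\xi=\Delta$ otherwise. The extremal property of $T_n$ gives
\[
|p(-\Delta)|\le T_n(1+2\Delta/B)\|p\|\le e^{2n\sqrt{\Delta/B}}\|p\|\le e^{\ell/2}\|p\|.
\]
So \eqref{Gamma} holds with $\Gamma=4e^{-\ell/2}\le4/L$. This is $o(\epsilon_*)$, where $\epsilon_*=\Delta\sqrt L=\ell^2/(20000L)$, and the lower bound follows.

For (a), let $\He_j$ be the monic Hermite polynomials orthogonal under $\phi$. We use a classical quadrature formula \citep[Chapter~1]{Akh65}. For each real $k$, the polynomial $\He_{r+1}-k\He_r$ has $r+1$ distinct real zeros, and the law with mass $1/\sum_{j=0}^r\{\He_j(x)^2/j!\}$ at each zero $x$ shares its first $2r$ moments with $N(0,1)$. As $k\to+\infty$, $r$ of the zeros tend to those of $\He_r$, and the last tends to $+\infty$ because the zeros sum to $k$. So the mass at the smallest zero tends to $\pi^{(r)}$. Fix $k$ so that this mass exceeds $\pi$. Let $\xi_0$ have this law, and let $-x_0<0$ be its smallest value.

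Take $\xi=\sqrt v(\xi_0+x_0)$ and $\Delta=\sqrt v\,x_0$. Then $\zeta=\sqrt v(\xi_0+\mathrm iN)$ satisfies $E\zeta^j=0$ for $1\le j\le2r$, as it would by rotation invariance if $\xi_0$ were normal. By Markov's inequality $\|p'\|\le(2n^2/B)\|p\|$, the $j$th derivative of $e^{2Bu}p(u)$ at $0$ is at most $M^j\|p\|$ in absolute value, where $M=2B+2n^2/B\asymp L^{3/2}$. So when $M\sqrt v\le1$, \eqref{Gamma} holds with
\[
\Gamma=\sum_{j>2r}\frac{M^jE|\zeta|^j}{j!}\le C(M\sqrt v)^{2r+1}.
\]
Choose $v$ by $M\sqrt v=c_1L^{-1/(2r)}$. Then $\epsilon_*\asymp c_1L^{-1-1/(2r)}$ and $\Gamma/\epsilon_*\le Cc_1^{2r}$. For a small constant $c_1$, Lemma~\ref{lemLower} applies and gives the lower bound. \qed

\subsection{Bounding the mass away from the edge}\label{secMass}

\begin{lemma}\label{lemMass}
Fix $r\ge1$ and $\pi>\pi^{(r+1)}$. There is $c>0$ such that, for large $L$, every $\pi$-admissible triple with $\beta\ge L^{-2}$ satisfies $\eta\ge c(L\beta)^{2r+1}$.
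\end{lemma}

\begin{proof}
By Lemma~\ref{lemEdge}, $h=\beta+\sqrt{\kappa_+}\le C/L$.

Case (1): $\kappa<0$. Take $D=4$ and $q=\lfloor L/300\rfloor$. Then $E\{\tau(V'-\beta)-1\}^2\le4\eta$, whereas $\Pr(V\le0)\ge\pi/2$ and \eqref{cosh} give $E\{\tau(V-\beta)-1\}^2\ge\pi(q\beta)^2/8$. By \eqref{test} the two expectations differ by $O(e^{-L/110})$. So $\eta\ge c(L\beta)^2$, which suffices because $L\beta\le C$.

Case (2): $\kappa\ge0$. Take $D=2r+1$. If the claim fails, there is a sequence of admissible triples with $L\to\infty$, $\beta\ge L^{-2}$ and $\eta/(Lh)^D\to0$. Choose integers $q=o(L)$ with $q/L\to0$ so slowly that $\eta/(qh)^D\to0$. Note that $qh\to0$. Along a subsequence, $(\beta/h,\sqrt\kappa/h)\to(b_0,s_0)$ with $b_0+s_0=1$. Define
\[
\psi(v)=\frac{D}{2qh}\{1-\tau(v)\}.
\]
Then $\psi(0)=0$ and $0\le\psi\le D/(qh)$ on $[0,\infty)$. Since $T_q'(1)=q^2$ and $|T_q^{(j)}|\le q^{2j}$ on $[-1,1]$, we have $\psi(hv)\to v$ locally uniformly on $\mathbb R$, and $\psi(hv)\le v$ for $v\ge0$. For $v\le0$, \eqref{cosh} and the inequality $\cosh(xz)-1\le x^2\cosh z$ with $x=\sqrt{qh}\le1$ give $|\psi(hv)|\le De^{1+2|v|}$.

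Let $1\le j\le D$. As $V'\ge-h|N|$, we always have $|\psi(V')|\le D/(qh)+De^{1+2|N|}$. So the event $\{U'>\beta\}$ contributes $O(\eta/(qh)^D)=o(1)$ to $E\psi^j(V')$. On its complement $V'=\beta+\sqrt\kappa N$, and dominated convergence yields $E\psi^j(V')\to E(b_0+s_0N)^j$. By \eqref{test}, $E\psi^j(V)-E\psi^j(V')=O(L^{2D}6^{Dq}e^{-L/30})=o(1)$. Since $V=U$ here, $W=\psi(U)$ satisfies
\[
W\ge0,\qquad\Pr(W=0)\ge\pi,\qquad EW^j\to E(b_0+s_0N)^j\quad(1\le j\le2r+1).
\]
If $s_0=0$, then $\pi\le E(W-1)^2\to0$, which is impossible. Otherwise let $x_1<\dots<x_{r+1}$ be the points of the Gauss rule for $N(b_0,s_0^2)$, which is exact up to degree $2r+1$, and put $p(x)=\prod_{k\ge2}(x_k-x)/(x_k-x_1)$. Then $0\le E[Wp(W)^2]\to\pi^{(r+1)}x_1$. So $x_1\ge0$ and $p(0)\ge1$. But then $\pi\le Ep(W)^2\to\pi^{(r+1)}$, a contradiction.
\end{proof}

\subsection{Bounding the price from below}\label{secLower}

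Let $B=\sqrt L$, $n=\lceil30L\rceil$ and $c_\alpha=\alpha(1-\alpha)/20$. In the next lemma, $\pi,\xi,v,\Delta$ and $\Gamma$ may depend on $m$.

\begin{lemma}\label{lemLower}
Let $\pi\ge e^{-\sqrt L}$, and let $\xi$ be a random variable in $[0,1]$ with $\liminf_m\Pr(\xi=0)/\pi>1$. Let $0\le v\le\Delta$ and $\epsilon_*=\Delta\sqrt L\in[L^{-2},1]$, and put $\zeta=\xi-\Delta+\mathrm i\sqrt vN$, where $\mathrm i^2=-1$. Suppose that every real polynomial $p$ of degree at most $n$ satisfies
\begin{equation}\label{Gamma}
\bigl|E[e^{2B\zeta}p(\zeta)]-p(0)\bigr|\le\Gamma\max_{[0,B]}|p|,
\end{equation}
where $\Gamma\to0$ and $\Gamma\le c_\alpha\epsilon_*$. Then $\cE_m(\pi)\ge c_\alpha\epsilon_*$ for large $m$.
\end{lemma}

\begin{proof}
\emph{Step 1: two nearly equal mixtures.} Let $s^2=1+v$, let $\phi_s$ be the $N(0,s^2)$ density, and let $\Lambda$ be the law of $\xi$. A Gaussian integral gives $E\phi_s(y-\zeta)=(\Lambda*\phi)(y+\Delta)$. The functional in \eqref{Gamma} is real because $N$ is symmetric. By the Hahn--Banach and Riesz theorems, there is a signed measure $\omega=\omega^+-\omega^-$ on $[0,B]$ such that
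\[
\int e^{2Bu}\,|\omega|(du)\le\Gamma,\qquad
\int e^{2Bu}p(u)\,\omega(du)=E[e^{2B\zeta}p(\zeta)]-p(0)\quad(\deg p\le n).
\]
Let $p_y(u)$ be the part of degree at most $n$ of the expansion
\[
e^{-2Bu}\phi_s(y-u)=\phi_s(y)\sum_{j\ge0}\He_j(y/s-2Bs)\frac{(u/s)^j}{j!}.
\]
Any function $H$ satisfies $E|H(N-x)|\le e^{x^2/2}\{E|H(N)|^2\}^{1/2}$. With the orthogonality of the $\He_j$ and $1\le s^2\le2$, this gives for complex $u$
\[
\int\bigl|\phi_s(y-u)-e^{2Bu}p_y(u)\bigr|\,dy\le e^{2B|u|+4L}\Bigl(\sum_{j>n}\frac{|u|^{2j}}{j!}\Bigr)^{1/2}\le2^{-n/2}e^{5L+2|u|^2}.
\]
The right side is at most $m^{-3}$ for $u\in[0,B]$, and so is its expectation at $u=\zeta$. Hence
\begin{equation}\label{match}
\bigl\|(\Lambda*\phi)(\cdot+\Delta)-(\delta_0+\omega)*\phi_s\bigr\|_1\le3m^{-3}.
\end{equation}
In particular the total masses $a^\pm\le\Gamma$ of $\omega^\pm$ differ by at most $3m^{-3}$. To remove the negative part of $\omega$, define probability measures on $[0,\infty)$ by
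\[
\Pi=(1-a^-)\sum_{j\ge0}(\omega^-)^{*j},\qquad Q_1=\Pi*\Lambda,\qquad Q_2=(1-a^+)\delta_0+\Pi*\omega^+ .
\]
Since $\Pi*(\delta_0+\omega)=(1-a^-)\delta_0+\Pi*\omega^+$, convolving \eqref{match} with $\Pi$ gives
\begin{equation}\label{match2}
\bigl\|(Q_1*\phi)(\cdot+\Delta)-Q_2*\phi_s\bigr\|_1\le6m^{-3}.
\end{equation}
Moreover,
\begin{equation}\label{light}
Q_1(\{0\})\ge(1-\Gamma)\Pr(\xi=0),\qquad\int e^{2Bu}\,(\Pi*\omega^+)(du)\le\frac{\Gamma}{1-\Gamma}.
\end{equation}

\emph{Step 2: two priors.} Let $k=\lceil m^{3/4}\rceil$. Under $P_j$, $j=1,2$, let $\sqrt2\mu_i=\xi_i+m\mathbf 1\{i\le k\}$ with $\xi_i$ i.i.d.\ from $Q_j$. Under $P_1$ let $\rho=1/2$, and under $P_2$ let $\rho=(1-v)/2$. In both cases $\sqrt2Y_i=Z_i+W$ with $W,Z_1,\dots,Z_m$ independent, where
\begin{align*}
&Z_i=\sqrt2\mu_i+X_i,&&W=X_0&&\text{under }P_1,\\
&Z_i=\Delta+\sqrt2\mu_i+sX_i,&&W=\sqrt{1-v}\,X_0-\Delta&&\text{under }P_2.
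\end{align*}
By \eqref{match2}, the total variation distance between the two laws of the data is $O(m^{-2}+\Delta+v)=o(\epsilon_*)$. Suppose that a conservative $\cR$ satisfies \eqref{price} with $\varepsilon\le c_\alpha\epsilon_*$.

\emph{Step 3: $\cR$ makes many rejections.} Put $k_0=\alpha k/(1-\alpha)$, and define $z$ by $m\bPhi(z)=k_0$. Then $z/\sqrt L\to1/\sqrt2$, and
\[
\bPhi((z-\Delta)/s)\ge\bPhi(z-\Delta)\ge e^{(z-\Delta)\Delta}\bPhi(z)\ge(1+0.7\epsilon_*)\bPhi(z).
\]
Since $a^+\le\epsilon_*/10$, \eqref{match2} shows that the $P_1$-expected number of $i>k$ with $Z_i\ge z$ is at least $(1+0.52\epsilon_*)k_0$. Under $P_1$ we have $p_i^*=\bPhi(Z_i)$ and $\Pr(p_i^*>\lambda)\le1-\lambda$. So, by Chebyshev's inequality and \eqref{light}, the following hold with $P_1$-probability $1-o(\epsilon_*)$: $\pi_0\ge\pi$, the oracle's weight is at most $1+m^{-1/4}$, and the number of $i$ with $p_i^*\le k_0/m$ is at least
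\[
R_0=k+(1+\epsilon_*/2)k_0=(1+\alpha\epsilon_*/2)\,k_0/\alpha .
\]
As $(1+m^{-1/4})k_0\le e^{-\varepsilon}\alpha R_0$, the oracle at level $e^{-\varepsilon}\alpha$ then makes at least $R_0$ rejections. By \eqref{price} and Step~2, $P_2(|\cR|\ge R_0)\ge1-\varepsilon-o(\epsilon_*)$.

\emph{Step 4: too many of them are false.} By \eqref{light} and the exponential Markov inequality, $P_2(Z_i-\Delta>2B)\le2m^{-2+2v}$ for $i>k$. So with $P_2$-probability $1-o(\epsilon_*)$, all these $Z_i-\Delta$ are at most $2B$. For $y\le2B$ and $u\ge0$ we have $\phi_s(y-u)/\phi_s(y)\le e^{2Bu}$. On that event, therefore, the posterior probability of $\mu_i>0$ given $(W,Z_1,\dots,Z_m)$ is at most $\Gamma/(1-\Gamma)^2\le2\Gamma$ for each $i>k$. At least $|\cR|-k$ of the rejected indices exceed $k$. Also
\[
1-\frac{k}{R_0}=\alpha\,\frac{1+\epsilon_*/2}{1+\alpha\epsilon_*/2}\ge\alpha\Bigl\{1+\frac{(1-\alpha)\epsilon_*}{3}\Bigr\}.
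\]
So the FDR of $\cR$, averaged over the second prior, is at least
\[
(1-2\Gamma)\{1-\varepsilon-o(\epsilon_*)\}\,\alpha\Bigl\{1+\frac{(1-\alpha)\epsilon_*}{3}\Bigr\}.
\]
Since $2\Gamma+\varepsilon\le0.15(1-\alpha)\epsilon_*$, this exceeds $\alpha$ for large $m$, a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{thm3}}\label{secP3}

Choose $c_1\in(1,c_0)$ and $\pi_2\in(\pi_1,1)$ such that $c_1\pi_1(1-\pi_2)>\pi_2$. For small $\alpha$, define $z>0$ by $\bPhi(z)=c_1\pi_1\alpha$. Suppose that a sequence of monotone procedures $\cR$ has property (ii). With $P_m$-probability tending to $1$, BH at level $c_0\alpha$ makes at least $(c_1/c_0)\pi_1m$ rejections, and so rejects every $i$ with $Y_i\ge z$. Hence
\begin{equation}\label{miss}
\max_iP_m\bigl(Y_i\ge z,\ i\notin\cR(\mathbf Y)\bigr)\to0.
\end{equation}

Let $\mathbf Y'$ follow the model with correlation $\rho_1$ and means $\mu_i'$ that are i.i.d.\ from $(1-\pi_2)\delta_0+\pi_2\delta_{3m}$. Let $Q$ be supported in $[0,u_1]$. Define $u_0$ and $x_0$ by
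\[
\pi_1+(1-\pi_1)\bPhi(u_0)=\pi_2,\qquad\sqrt{\rho_1}\,x_0=u_1+(1-\sqrt{1-\rho_1})u_0.
\]
Condition on the common factor of $\mathbf Y'$ being $x\ge x_0$, and couple $\mathbf Y'$ with $\mathbf Y\sim P_m$ independently across coordinates. If $\mu_j=m$ or $X_j>u_0$, set $\mu_j'=3m$ and draw a fresh standard normal noise $X_j'$. Otherwise set $\mu_j'=0$ and $X_j'=\Phi^{-1}(\Phi(X_j)/\Phi(u_0))\ge X_j$, which is conditionally standard normal. In the second case
\[
Y_j'\ge\sqrt{\rho_1}\,x_0+\sqrt{1-\rho_1}\,X_j\ge u_1+X_j\ge Y_j .
\]
So $\mathbf Y'\ge\mathbf Y$ with probability tending to $1$.

The $N(\sqrt{\rho_1}x,1-\rho_1)$ density is at most a constant multiple, depending on $x$ but not on $m$, of the density of $Y_i$ under $P_m$. Consider the event $\{\mu_i'=0,\ Y_i'\ge z,\ i\notin\cR(\mathbf Y')\}$. By monotonicity, replacing $Y_j'$ by $Y_j$ for all $j\ne i$ lowers its probability by at most $o(1)$. The density bound in the $i$th coordinate and \eqref{miss} then show that its probability tends to $0$ uniformly in $i$.

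Put $H(x)=\bPhi((z-\sqrt{\rho_1}x)/\sqrt{1-\rho_1})$. Given $x\ge x_0$, it follows that $\cR(\mathbf Y')$ contains at least $m\{(1-\pi_2)H(x)-o_P(1)\}$ true nulls and at most $m\{\pi_2+o_P(1)\}$ false nulls. Note that $EH(N)=\bPhi(z)$. By Fatou's lemma, the lower limit of the FDR, averaged over the prior, is at least
\[
E\Bigl[\frac{(1-\pi_2)H(N)}{\pi_2+H(N)};\,N\ge x_0\Bigr]\ge\frac{1-\pi_2}{\pi_2}\Bigl\{\bPhi(z)-H(x_0)-\frac{EH(N)^2}{\pi_2}\Bigr\}.
\]
Now let $\alpha\to0$, so that $z\to\infty$. Then $H(x_0)=o(\bPhi(z))$. Also $EH(N)^2$ is the probability that two standard normal variables with correlation $\rho_1$ both exceed $z$, which is at most $\bPhi(z\sqrt{2/(1+\rho_1)})=o(\bPhi(z))$. So the lower bound, divided by $\alpha$, tends to $c_1\pi_1(1-\pi_2)/\pi_2>1$. The bound does not depend on the procedures. Hence there is $\alpha_0>0$ such that (i) fails for all $\alpha<\alpha_0$ and all large $m$. \qed

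\end{document}
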